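\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\renewcommand{\cite}{\citet}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Complexity Exponents for Distributionally Robust Reinsurance under Elicited Optimized Certainty Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For reinsurance under a robust optimized certainty equivalent (ROCE), Xie, Hu and Mao reduce the worst case over distributions to finite-dimensional programs. We determine the cost of the remaining worst case over loss functions, when these are elicited by comparing two-outcome lotteries, with bounded stakes and odds, to sure amounts. Fix an accuracy for the optimal value and a convex, uniformly integrable uncertainty set, such as a mean-variance set or an empirical type-2 Wasserstein ball. Suppose that the lotteries use $k$ distinct probabilities and that each answer may be relaxed by $\eta$. For $k=1$, the problem can be solved in time polynomial in the input size and $1/\eta$. For each fixed $k\ge2$, it can be solved in time $\exp(\eta^{-(k-1)/(2k)})$, up to logarithmic factors in the exponent and a polynomial in the input size. Under the exponential time hypothesis, the exponent $(k-1)/(2k)$ is optimal. It is already needed for any fixed improvement on the error guarantee obtained by ignoring the answers. For mean-variance sets with sufficiently large variance and $k\ge 2$, it is also NP-hard to find a deductible that improves by a fixed amount on the approximation factor $1+\theta$ of full reinsurance, where $\theta$ is the safety loading.
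\medskip

\noindent\emph{MSC2000 subject classification}: 91B30, 68Q17, 90C60
\end{abstract}

\noindent\rule{\textwidth}{0.5pt}

\section{Introduction}

In the reinsurance models of \cite{B60} and \cite{A63}, the insurer knows both the distribution of its loss $X$ and its own attitude to risk. Distributionally robust reinsurance drops the first assumption. Given an uncertainty set $\mathcal P$ of distributions on $\R_+$, a safety loading $\theta>0$ and a risk measure $\rho$, the insurer chooses a deductible by solving
\begin{equation}\label{eq:dror}
 \inf_{d\in\R_+}\ \sup_{F\in\mathcal P}\ \rho^F\big(X\wedge d+(1+\theta)\E^F[(X-d)_+]\big).
\end{equation}
See \cite{LM22} for Value-at-Risk and Conditional Value-at-Risk (CVaR), and \cite{XLMZ23} for expectiles.

\cite{XHM26} drop the second assumption as well. They start from the optimized certainty equivalent (OCE) of \cite{BT86},
$$
 \rho_\ell(Y)=\inf_{t\in\R}\{t+\E[\ell(Y-t)]\},
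$$
and define the robust OCE (ROCE) as $\rho=\sup_{\ell\in\Gamma}\rho_\ell$, where $\Gamma$ is a set of plausible loss functions. One of their motivations is that a questionnaire identifies $\ell$ only partially. Their Theorems 1 and 2 turn the supremum over $F$ into a finite-dimensional program, for mean-variance sets and, with piecewise linear losses, for empirical Wasserstein balls. Both reformulations keep an outer supremum over $\Gamma$. In their examples, $\Gamma$ is a singleton or a one-parameter family. We ask how far tractability extends when $\Gamma$ comes from a questionnaire.

For several other preference models, elicited information leads to linear programs. This holds for expected utility \citep{AD15}, convex risk measures \citep{DL18} and shortfall risk \citep{DGX22}. The closest work on OCEs is \cite{WX22}, who treat a modified OCE over a Kantorovich ball of utilities by alternating linear programs. Such a ball is convex, whereas the set of losses that fit a questionnaire need not be. The class of OCEs itself, recently axiomatized by \cite{BLV26}, is not closed under averaging. Hardness results are known for other revealed preference problems, such as testing separability \citep{E14}. We are not aware of published complexity bounds for problem \eqref{eq:dror} with an elicited ROCE.

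We consider questionnaires that compare two-outcome lotteries with sure amounts. Stakes and odds are bounded, $\mathcal P$ is a fixed convex and uniformly integrable set, and the optimal value is sought to a fixed accuracy. Our main result is that the running time is then governed by two quantities: the tolerance $\eta$ by which each answer may be relaxed, and the number $k$ of distinct probabilities in the lotteries. For $k=1$, the time is polynomial. For each fixed $k\ge2$, its dependence on $\eta$ is
$$
 \exp\big(\eta^{-\frac{k-1}{2k}+o(1)}\big).
$$
The upper bound is unconditional. The lower bound assumes the exponential time hypothesis, and it applies to every accuracy better than the one guaranteed by ignoring the questionnaire. Its source is a family of questionnaires for which it is hard to tell whether all compatible insurers are almost risk neutral or some compatible insurer is almost maximally risk averse.

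The exponent combines two known phenomena. A Lipschitz convex function on an interval carries about $n=\eta^{-1/2}$ bits at precision $\eta$ \citep{Br76}. Constraint problems on $k$-dimensional grids with $n$ vertices take time about $\exp(n^{1-1/k})$ \citep{MS14,BBKMZ20}. Our contribution is to show that $k$ probabilities give a single univariate loss function the structure of a $k$-dimensional grid, and that this grid can carry arbitrary constraints without the errors in the answers accumulating.

Section \ref{sec:model} defines the model. Sections \ref{sec:lower} and \ref{sec:upper} give the lower and upper bounds, and Section \ref{sec:num} illustrates the size of the gap. All proofs are in the Appendix.

\section{Elicited Robust Optimized Certainty Equivalent}\label{sec:model}

Throughout, ``increasing'' is meant in the weak sense. Let $\mathcal L$ be the set of increasing convex functions $\ell:\R\to\R$ that have some slope below $1$ and some slope above $1$, and that satisfy $\ell(0)=0$ and $\ell(y)\ge y$ for all $y$. The slope condition is that of \cite{XHM26}. The other two conditions amount to $\rho_\ell(0)=0$, because replacing $\ell$ by $\ell(\cdot+y_0)-y_0$ does not change $\rho_\ell$.

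Let $Y_{x,p}$ be the loss that equals $x>0$ with probability $p\in(0,1)$ and equals $0$ otherwise. We call $x$ its \emph{stake} and $r=p/(1-p)$ its \emph{odds}.

\begin{definition}
A questionnaire $Q$ is a finite list of answers of the form $\rho_\ell(Y_{x,p})\le c$ or $\rho_\ell(Y_{x,p})\ge c$, with rational $x,p,c$. Its bit length is denoted by $|Q|$. For $\eta\ge0$, let $\Gamma_\eta(Q)$ be the set of $\ell\in\mathcal L$ that violate no answer by more than $\eta$. We write $Q\in\mathcal Q(k,M)$ if $\Gamma_0(Q)\ne\emptyset$, at most $k$ distinct values of $p$ occur, all stakes are at most $M$, and all odds lie in $[1/M,M]$.
\end{definition}

A reported certainty equivalent, or an interval for it, is a pair of such answers. The $k$ probabilities are part of the input. We abbreviate $\Gamma_\eta(Q)$ to $\Gamma_\eta$.

Write $\pi_F(d)=\E^F[(X-d)_+]$ and $\overline\pi(d)=\sup_{F\in\mathcal P}\pi_F(d)$. We assume from now on that $\mathcal P$ is nonempty, convex and uniformly integrable, so that $\overline\pi(d)\to0$ as $d\to\infty$. For a nonempty $\Gamma\subseteq\mathcal L$, the objective and the value of problem \eqref{eq:dror} are
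$$
 J(\Gamma,d)=\sup_{\ell\in\Gamma}\sup_{F\in\mathcal P}\big\{\rho^F_\ell(X\wedge d)+(1+\theta)\pi_F(d)\big\},
 \qquad V(\Gamma)=\inf_{d\in\R_+}J(\Gamma,d).
$$
The values for a risk neutral insurer and for one who counts the entire deductible as a cost are, respectively,
$$
 \underline V=\sup_{F\in\mathcal P}\E^F[X],\qquad
 \overline V=\min_{d\in\R_+}\{d+(1+\theta)\overline\pi(d)\}.
$$

\begin{proposition}\label{prop:basic}
Let $\ell\in\mathcal L$ have conjugate $\ell^*$, and put $g(z)=\ell^*(1+z)$ and $h(z)=\ell^*(1-z)$ for $z\ge0$.
\begin{itemize}
\item[(i)] If $0\le Y\le d$, then $\E[Y]\le\rho_\ell(Y)\le d$, and the infimum defining $\rho_\ell(Y)$ is attained in $[0,d]$.
\item[(ii)] The functions $g$ and $h$ are convex, increasing and zero at $0$, and $h=\infty$ on $(1,\infty)$. Moreover,
\begin{equation}\label{eq:dual}
 \rho_\ell(Y_{x,p})=px+(1-p)\max_{0\le z\le1}\{xz-r\,g(z/r)-h(z)\}.
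\end{equation}
Conversely, let $\Lambda>1$. Any continuous, convex, increasing $g$ on $[0,\Lambda-1]$ and $h$ on $[0,1]$ that vanish at $0$, extended by $\infty$, arise from some $\ell\in\mathcal L$.
\item[(iii)] For every nonempty $\Gamma\subseteq\mathcal L$, we have $\underline V\le V(\Gamma)\le\overline V\le J(\Gamma,0)=(1+\theta)\underline V$.
\end{itemize}
\end{proposition}

\begin{example}
Let $Q$ be the single answer $\rho_\ell(Y_{1,1/2})\le0.55$. The mean-CVaR losses with a kink at $0$ and slopes $(0,1.1)$ or $(0.9,2)$ both value this lottery at $0.55$. Their average values it at $0.775$. Hence $\Gamma_0(Q)$ is not convex.
\end{example}

\begin{definition}
A pair $(d,v)$ is an $(\eta,\varepsilon)$-solution for $Q$ if
$$
 J(\Gamma_0(Q),d)\le v\le V(\Gamma_\eta(Q))+\varepsilon.
$$
\end{definition}

Thus $v$ bounds the cost of $d$ for every insurer who fits the answers, and it is nearly as small as the best bound available once the answers are relaxed by $\eta$. In the computational problem, the input consists of $Q$ and $\eta\in\{1/2,1/3,\ldots\}$. The data $\mathcal P,\theta,\varepsilon,M$ and $k$ are fixed, and constants may depend on them.

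\begin{remark}\label{rem:trivial}
Let $\overline d$ attain $\overline V$. By Proposition \ref{prop:basic}, $(\overline d,\overline V)$ is an $(\eta,\overline V-\underline V)$-solution for every $Q\in\mathcal Q(k,M)$ and every $\eta$. The accuracy $\overline V-\underline V$ is therefore available without reading the questionnaire.
\end{remark}

\section{Lower bound}\label{sec:lower}

The exponential time hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables. By \cite{IPZ01}, it implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$. In this section, we first encode a formula in a questionnaire and then apply the encoding to specific uncertainty sets.

\subsection{Reduction}\label{sec:reduction}

\begin{theorem}\label{thm:gap}
Fix $k\ge2$ and a rational $\alpha\in(0,1/2]$. From a 3-SAT formula with $N$ clauses, one can compute in polynomial time a questionnaire $Q\in\mathcal Q(k,9/\alpha^3)$, a piecewise linear $\ell_0\in\Gamma_0(Q)$ and a tolerance $\eta=\Theta(N^{-2k/(k-1)})$ with the following properties.
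\begin{itemize}
\item[(i)] If the formula is satisfiable, then some $\ell\in\Gamma_0(Q)$ satisfies $\ell(y)\ge y_+/\alpha-\alpha$ for all $y$. In particular, $\rho_\ell\ge\CVaR_{1-\alpha}-\alpha$.
\item[(ii)] Otherwise, every $\ell\in\Gamma_\eta(Q)$ satisfies $\rho_\ell(Y)\le\E[Y]+\alpha$ whenever $0\le Y\le1/\alpha$.
\end{itemize}
\end{theorem}

Formula \eqref{eq:dual} explains the role of $k$. An answer with odds $r$ ties $h$ at $z$ to $g$ at $z/r$. On a logarithmic scale, $k$ different odds therefore provide $k-1$ independent shifts. Convexity ties each point to its neighbors and provides one more direction.

Theorem \ref{thm:gap} shows that any improvement on Remark \ref{rem:trivial} is expensive.

\begin{theorem}\label{thm:lower}
Fix $\mathcal P$, $\theta$ and $0<\varepsilon<\overline V-\underline V$. There exists $M$ such that the following statements hold for every $k\ge2$, even if a member of $\Gamma_0(Q)$ is supplied with the input.
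\begin{itemize}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, no algorithm finds an $(\eta,\varepsilon)$-solution for all $Q\in\mathcal Q(k,M)$ in time $\poly(|Q|,1/\eta)$.
\item[(ii)] Under ETH, no algorithm does so in time $\exp\big(o(\eta^{-(k-1)/(2k)})\big)\poly(|Q|)$.
\end{itemize}
\end{theorem}

\subsection{Examples}\label{sec:examples}

\begin{example}\label{ex:sets}
By the minimax step in the proof of Theorem \ref{thm:lower}, $\overline V$ is the worst-case value of $\CVaR_{\theta/(1+\theta)}(X)$ over $\mathcal P$. The standard formulas for this quantity give the following.
\begin{itemize}
\item[(i)] Let $S(\mu,\sigma)$ be the set of distributions on $\R_+$ with mean $\mu>0$ and standard deviation $\sigma>0$. For $\mathcal P=S(\mu,\sigma)$, we have $\underline V=\mu$ and $\overline V=\mu+\min\{\theta\mu,\sigma\sqrt\theta\}$; see \cite{LM22}.
\item[(ii)] For the type-2 Wasserstein ball of radius $\varepsilon_0\ge0$ around an empirical distribution $F_0$,
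$$
 \underline V=\E^{F_0}[X]+\varepsilon_0,\qquad
 \overline V=\CVaR^{F_0}_{\theta/(1+\theta)}(X)+\varepsilon_0\sqrt{1+\theta}.
$$
If $F_0$ is not a point mass, Theorem \ref{thm:lower} applies even when $\varepsilon_0=0$.
\end{itemize}
\end{example}

One may ask only for a good deductible, without a bound on its cost. By Proposition \ref{prop:basic}(iii), full reinsurance is always within a factor $1+\theta$ of optimal. The next result shows that this factor is the limit of efficient computation over the family of mean-variance sets.

\begin{corollary}\label{cor:factor}
Let $1\le C<1+\theta$ and $\mathcal P=S(\mu,\sigma)$, where $\sigma/\mu$ is sufficiently large in terms of $C$ and $\theta$. Then both conclusions of Theorem \ref{thm:lower} hold for the task of finding $d$ with $J(\Gamma_0(Q),d)\le C\,V(\Gamma_\eta(Q))$.
\end{corollary}

\section{Upper bound}\label{sec:upper}

In this section, we show that the exponent in Theorem \ref{thm:lower} is attained and that the restriction $k\ge2$ is necessary.

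\subsection{Reformulation}

We divide the domains of $g$ and $h$ into short cells and rewrite each answer as a collection of conditions, each involving at most four cells. The graph of interacting cells grows no faster than a $k$-dimensional grid. It can therefore be split recursively along small separators.

\begin{theorem}\label{thm:upper}
Fix $\mathcal P$, $\theta$, $\varepsilon>0$, $M$ and $k$. For $Q\in\mathcal Q(k,M)$, an $(\eta,\varepsilon)$-solution can be found in time
\begin{itemize}
\item[(i)] $\poly(|Q|,1/\eta)$ if $k=1$;
\item[(ii)] $\exp\big(O(\eta^{-(k-1)/(2k)}\log^4(1/\eta))\big)\poly(|Q|)$ if $k\ge2$.
\end{itemize}
\end{theorem}

Part (i) covers questionnaires that use only fair coins. The set $\mathcal P$ enters the algorithm through a finite table that does not depend on $Q$ or $\eta$. This table grows quickly as $\varepsilon$ decreases, and we make no claim of efficiency in $1/\varepsilon$.

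\subsection{Extension to Arbitrarily Many Probabilities}

The exponents $1/4,1/3,3/8,\ldots$ for $k=2,3,4,\ldots$ increase to $1/2$. This limit is the exponent of the unrestricted problem.

\begin{corollary}\label{cor:all}
Fix $\mathcal P$, $\theta$, $\varepsilon>0$ and $M$. For $Q\in\bigcup_k\mathcal Q(k,M)$, an $(\eta,\varepsilon)$-solution can be found in time $\exp\big(O(\eta^{-1/2}\log^2(1/\eta))\big)\poly(|Q|)$. If $\varepsilon<\overline V-\underline V$ and $M$ is sufficiently large, then under ETH the exponent $1/2$ cannot be replaced by a smaller constant.
\end{corollary}

\section{Numerical examples}\label{sec:num}

The table evaluates Example \ref{ex:sets}(i) at the parameters used by \cite{XHM26}, namely $\mu=15$ and $\theta=0.2$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\sigma$ & 3 & 5 & 10 & 20\\
\midrule
$\overline d$ & 12.32 & 10.53 & 0 & 0\\
$\underline V$ & 15 & 15 & 15 & 15\\
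$\overline V$ & 16.34 & 17.24 & 18 & 18\\
\bottomrule
\end{tabular}
\end{center}
For $\sigma=10$, every consistent questionnaire leads to a value between $15$ and $18$. With two probabilities, it is NP-hard to distinguish a value below $15.01$ from a value above $17.99$. This is a worst-case statement, since the questionnaires that we construct are long and use small probabilities that are close to each other.

\appendix
\section*{Appendix}

\subsection*{EC.1 Proof of Section \ref{sec:model}}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(i) The function $f(y)=\ell(y)-y$ is convex, nonnegative and zero at $0$. Since $t+\E[\ell(Y-t)]=\E[Y]+\E[f(Y-t)]$, the infimum is at least $\E[Y]$ and is attained in $[0,d]$. The choice $t=d$ gives the upper bound.

(ii) The conjugate $\ell^*$ is nonnegative, vanishes at $1$ and is infinite on $(-\infty,0)$. This gives the properties of $g$ and $h$. For $Y$ with finitely many values, Fenchel duality gives
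$$
 \rho_\ell(Y)=\max\{\E[ZY]-\E[\ell^*(Z)]:\E[Z]=1\},
$$
where $Z$ ranges over functions of $Y$; see \cite{BT07}. For $Y=Y_{x,p}$, such a $Z$ equals $1-z$ on $\{Y=0\}$ and $1+z/r$ on $\{Y=x\}$. A negative $z$ is no better than $z=0$, which proves \eqref{eq:dual}. Conversely, $g$ and $h$ define a closed convex function with domain $[0,\Lambda]$ and minimum $0$ at $1$. Its conjugate is finite and increasing, has limiting slopes $0$ and $\Lambda$, and belongs to $\mathcal L$.

(iii) This follows from (i).
\end{proof}

\subsection*{EC.2 Proof of Section \ref{sec:lower}}
\subsection*{EC.2.1 Proof of Section \ref{sec:reduction}}

We pass from a formula to constraints on a grid, then to constraints on a real sequence, and finally to a questionnaire. By repeating clauses, we may assume that $N$ exceeds any given constant.

The first step follows the approach of \cite{MS14} and \cite{BBKMZ20}. It uses the following consequence of the constructive routing bounds for paths and Cartesian products in \cite{ACG94}.

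\begin{lemma}\label{lem:route}
Fix $k\ge2$. Every permutation of the vertices of the grid $\{0,\ldots,L\}^{k-1}$ can be carried out in $O(L)$ steps, each of which exchanges the endpoints of the edges of a matching. The matchings can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:grid}
Fix $k\ge2$ and let $q=257$. From a 3-SAT formula with $N$ clauses, one can compute in polynomial time an integer $L=\Theta(N^{1/(k-1)})$ and a system in the variables
$$
 \xi(j,t,\mathbf w)\in\{0,\ldots,q-1\},\qquad 0\le j\le4L,\quad 0\le t\le2L,\quad j\equiv t \ (\mathrm{mod}\ 2),\quad \mathbf w\in\{0,\ldots,L\}^{k-2}.
$$
The system lists forbidden pairs of values for each couple $\xi(j,t,\mathbf w)$, $\xi(j\pm1,t+1,\mathbf w)$. It also contains some equations $\xi(j,t,\mathbf w)=\xi(j,t,\mathbf w')$, where $\mathbf w'-\mathbf w$ is a unit coordinate vector. The zero assignment is a solution. A solution with $\xi(2L,2L,(L,\ldots,L))\ne0$ exists if and only if the formula is satisfiable.
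\end{lemma}

\begin{proof}
Place the $3N$ occurrences of variables at distinct vertices of a $(k-1)$-dimensional grid of side $O(N^{1/(k-1)})$. Let $\sigma_0$ be the identity. Let $\sigma_1$ permute the occurrences of each variable cyclically, let $\sigma_2$ do the same for the three occurrences in each clause, and let $\sigma_3=\sigma_2^2$. Route these permutations on four separate tracks by Lemma \ref{lem:route}, and use the step number as a $k$th coordinate.

Each vertex of the resulting box stores eight bits, namely the bit on each track before and after the step. We require the bits to move as the matchings prescribe, and the four tracks to agree before the first step. After the last step, we require at each occurrence that tracks $0$ and $1$ agree and that tracks $0,2,3$ satisfy the clause. These requirements can be written as relations on the edges of the box, over the alphabet $\{1,\ldots,256\}$. They can be met exactly when the formula is satisfiable. Now add a symbol $0$, and let each edge allow $(0,0)$ but no other pair containing $0$. A solution is then identically zero or nowhere zero.

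We next arrange that edges in directions $i\ge3$ carry only equations. Replace each vertex by a square patch of side $4k+1$ in the first two coordinates. Designate $2(k-2)$ nonadjacent interior positions in one row of the patch as ports, indexed by $\{3,\ldots,k\}\times\{0,1\}$. The other positions form a connected set. We tie them by equalities, and they hold the value of the old vertex. An old edge in direction $1$ or $2$ is placed on one edge between the two patches. An old edge in direction $i\ge3$, from level $w$ to level $w+1$, uses the port $(i,w\bmod2)$ in both patches. The lower port equals an adjacent position of its own patch, the two ports are equal, and the old relation is imposed between the upper port and an adjacent position of its patch.

Place this box in the corner of $\{0,\ldots,L\}^k$ that contains $(L,\ldots,L)$. Replace the first two coordinates $(a,b)$ by $j=a-b+2L$ and $t=a+b$, and leave all other variables unconstrained.
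\end{proof}

For a real sequence $u$ and positive integers $\lambda_1,\ldots,\lambda_{k-1}$, write $e_i(s)=u(s+\lambda_i)-u(s)$. We refer to the indices $s$ as \emph{sites}. A \emph{test} is a condition of one of the forms
$$
 \text{(T1)}\quad a\le e_i(s)\le b,\qquad\qquad
 \text{(T2)}\quad e_1(s)\le a\ \text{ or }\ e_1(s+1)\le b.
$$
The main point of the next lemma is that the error allowed in part (c) does not decrease with $N$.

\begin{lemma}\label{lem:sequence}
Fix $k\ge2$. There are rational constants $K\ge1$ and $\beta\in(0,1)$ such that, from a 3-SAT formula with $N$ clauses and $N$ large, one can compute in polynomial time the following objects:
\begin{itemize}
\item integers $n=\Theta(N^{k/(k-1)})$, $m=n-3$ and $\lambda_1,\ldots,\lambda_{k-1}\in\{1,\ldots,n\}$;
\item a set $\Sigma\subseteq\{2,\ldots,m-1\}$ that contains no $12$ consecutive integers;
\item a list of tests with rational $a,b\in[-K,K]$, in which every difference $e_i(s)$ satisfies $s\ge2$ and $\{s,s+\lambda_i\}\not\subseteq\Sigma$.
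\end{itemize}
The list ends with the test
\begin{equation}\label{eq:final}
 e_1(m-\lambda_1)\le-1\quad\text{or}\quad e_1(m+1-\lambda_1)\le0,
\end{equation}
and no other test involves a site beyond $m$. Moreover, the following statements hold.
\begin{itemize}
\item[(a)] The sequence $u=0$ passes all tests.
\item[(b)] If the formula is satisfiable, then some $u$ passes all tests, and passes \eqref{eq:final} by its first alternative. This $u$ vanishes outside $\{2,\ldots,m\}$, and it satisfies $|u|\le K$ and $2u(s)=u(s-1)+u(s+1)$ for $s\in\Sigma$.
\item[(c)] Let $\gamma=1+1/n$. Suppose that $u$ passes all tests up to an error $2\beta$, with the first alternative in \eqref{eq:final}, and that
\begin{equation}\label{eq:straight}
 |(1+\gamma)u(s)-u(s-1)-\gamma u(s+1)|\le2\beta,\qquad s\in\Sigma.
\end{equation}
Then the formula is satisfiable.
\end{itemize}
\end{lemma}

\begin{proof}
Start from Lemma \ref{lem:grid}. Define the \emph{code} of $\xi(j,t,\mathbf w)$ to be $\xi$ if $j$ is even and $4q\xi$ if $j$ is odd.

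\emph{Step 1: layout.} For each $\mathbf w$ we form a rectangular layer of sites, with columns $-1,0,\ldots,28L+1$. The columns $7j$ are \emph{registers} and the columns $7j\pm1$ are \emph{anchors}. The rows are grouped into phases $t=0,\ldots,2L$. Each phase has one \emph{reset row}, followed by $(q+1)^2$ rounds of three rows each.

Number the sites $2,3,\ldots$ row by row, taking the layers in lexicographic order. Moving to the next row is then a shift $\lambda_1$, and increasing a coordinate of $\mathbf w$ is one of the shifts $\lambda_2,\ldots,\lambda_{k-1}$. There are $\Theta(L^k)$ sites. We call a site \emph{straight} if we put it in $\Sigma$. To \emph{keep} a column from one row to the next means to impose the test $e_1=0$ there.

In the reset row of phase $t$, for each $j\equiv t\pmod2$, the columns within distance $5$ of $7j$ are straight, except for the two end columns of the layer. Such a register $7j$ is not tested on entering the reset row. On leaving it, we require $e_1$ to lie between $0$ and the largest code for $j$. In all other steps within a layer the registers are kept, and in all steps within a layer the anchors are kept. Register $7j$ will hold the code of $\xi(j,t,\mathbf w)$ during the rounds of phases $t$ and $t+1$.

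A round acts separately on each gap between consecutive registers. Number the columns of a gap $0,\ldots,7$, so that $0,7$ are registers and $1,6$ are anchors. The three rows are as follows.
\begin{itemize}
\item In the \emph{blank row}, columns $2,3,4,5$ are straight.
\item In the \emph{lever row}, each side is on or off. If the left side is on, columns $1,2$ are straight. If it is off, columns $2,3$ are kept from the blank row. The right side is symmetric.
\item In the \emph{chord row}, columns $3,4$ are straight, and columns $2,5$ are kept from the lever row.
\end{itemize}
Suppose that the anchors hold $0$, the registers hold $x$ and $y$, and each straight site holds the average of its two neighbors. Put $\bar x=x$ if the left side is on and $\bar x=0$ otherwise, and define $\bar y$ likewise. The rows are then forced to be
\begin{equation}\label{eq:table}
\begin{array}{l|cccccccc}
 &0&1&2&3&4&5&6&7\\ \hline
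\text{blank}&x&0&0&0&0&0&0&y\\
\text{lever}&x&0&-\bar x&-2\bar x&-2\bar y&-\bar y&0&y\\
\text{chord}&x&0&-\bar x&-(2\bar x+\bar y)/3&-(\bar x+2\bar y)/3&-\bar y&0&y
\end{array}
\end{equation}
From the lever row to the chord row, columns $3$ and $4$ increase by $(4\bar x-\bar y)/3$ and $(4\bar y-\bar x)/3$. One test (T2) therefore expresses any condition
\begin{equation}\label{eq:wedge}
 4\bar x-\bar y\le a\quad\text{or}\quad4\bar y-\bar x\le b.
\end{equation}

\emph{Step 2: tests.} In every phase $t\ge1$ and every gap, we use one round for each of the following conditions.

First, let $x_1<x_2$ be consecutive codes for the left register. With only the left side on, $a=4x_1$ and $b=-x_2$, condition \eqref{eq:wedge} says that $x\le x_1$ or $x\ge x_2$. We treat the right register symmetrically.

Second, let $(x_0,y_0)$ be the codes of a forbidden pair. With both sides on, take $a=4x_0-y_0-1$ and $b=4y_0-x_0-1$. A pair of codes $(x_0+x',y_0+y')$ fails this condition exactly when $4x'\ge y'$ and $4y'\ge x'$. These inequalities imply $x',y'\ge0$. One of $x',y'$ is smaller than $q$ and the other is a multiple of $4q$, so both must vanish. Hence the condition excludes $(x_0,y_0)$ and no other pair of codes.

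All remaining rounds, including the last round of each phase, have both sides off and no test (T2). For each equation $\xi(j,t,\mathbf w)=\xi(j,t,\mathbf w')$, we impose $e_i=0$ between the two layers at columns $7j-1,7j,7j+1$ of the first blank row of phase $t$.

Finally, append a partial row to the last layer. In the gap that starts at the register with $j=2L$, keep columns $0,1$ and make column $1$ straight. Let $m$ be the site in column $2$, end the row at $n=m+3$, and impose \eqref{eq:final}. In the setting of \eqref{eq:table}, we have $e_1(m-\lambda_1)=-x$, so the first alternative says that $x\ge1$.

No other sites are straight, so the longest run of straight sites has length $11$. Registers and anchors are not straight in blank or chord rows. Columns $2,5$ are not straight in chord rows, and columns $3,4$ are not straight in lever rows. A side that is off has no straight site in the lever row. Thus every tested difference has an endpoint outside $\Sigma$.

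Given a solution of the system in Lemma \ref{lem:grid}, place its codes in the registers and fill the rounds by \eqref{eq:table}. In the appended row, keep the register with $j=2L$, whose value is $x$, and put $u(m)=-x$. Put $0$ at all remaining sites. This proves (a) and (b).

\emph{Step 3: errors.} Let $u$ be as in (c). We write $\approx$ for equality up to $O(\beta+1/n)$, with constants that depend only on $q$. Call a function $\psi$ of the column a \emph{reference} if
$$
 (1+\gamma)\psi(c)=\psi(c-1)+\gamma\psi(c+1)\quad\text{for all }c.
$$
Successive differences of a reference have ratio $1/\gamma\in[1/2,1]$. Hence two references that agree approximately at two distinct columns of a window of bounded length agree approximately on the entire window.

Consider a variable $\xi(j,t,\mathbf w)$. By \eqref{eq:straight}, in the reset row of phase $t$ we have $u\approx\psi$ within distance $6$ of $7j$, for some reference $\psi$. Define $x=u(7j)-\psi(7j)$, with $u$ read in the next row. Then $x$ lies approximately between $0$ and the largest code. The variable is held for a bounded number of rows. In all these rows, $u(7j)\approx\psi(7j)+x$, and $u\approx\psi$ at those anchors $7j\pm1,7j\pm6$ that exist.

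The two variables that border a gap in a phase $t\ge1$ share the two anchors of that gap. Their references therefore agree approximately on the gap. Subtract one of these references from each row of the gap. This changes neither $e_1$ nor \eqref{eq:straight}, and it leaves bounded values in the registers. Solving \eqref{eq:straight} in the blank, lever and chord rows in turn shows that \eqref{eq:table} holds approximately. So does every condition \eqref{eq:wedge} that we imposed.

It follows that each $x$ is approximately a code. For small $\beta$ and large $n$, rounding to the nearest code produces no forbidden pair. For an equation between layers, the two references agree approximately at $7j\pm1$, and hence at $7j$, so the rounded codes are equal. Finally, $e_1(m-\lambda_1)\approx-x$ for the variable $\xi(2L,2L,(L,\ldots,L))$, so its rounded code is nonzero. By Lemma \ref{lem:grid}, the formula is satisfiable.
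\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Take the objects of Lemma \ref{lem:sequence} and put $\lambda_0=0$. Define
$$
 z_s=\frac{\alpha^2}{3}\gamma^s,\qquad r_i=\frac{\alpha^3}{3}\gamma^{-\lambda_i},\qquad
 \kappa=\frac{\alpha}{4n},\qquad\delta=\frac{c_1}{n^2},\qquad\eta=\frac{c_2}{n^2}.
$$
The constants $c_1$ and $c_2$ are reciprocals of integers. We choose $c_1$ small first, and then $c_2$ small in terms of $c_1$. Constants in $O(\cdot)$ may depend on $\alpha$ and $K$, but not on $c_1$ or $c_2$. Since $\gamma^n<3$, we have $z_n<\alpha^2$ and $\alpha^3/9\le r_i\le1$.

\emph{Step 1: the questionnaire.} We use the probabilities $p_i=r_i/(1+r_i)$, $i=0,\ldots,k-1$. For $\ell\in\mathcal L$, put $G(z)=r_0g(z/r_0)$ and
$$
 D_i(z)=r_ig(z/r_i)+h(z)=\gamma^{-\lambda_i}G(\gamma^{\lambda_i}z)+h(z),\qquad z\ge0.
$$
Let $T(z)=xz-c$ be a line with $x>0$. By \eqref{eq:dual}, the answer $\rho_\ell(Y_{x,p_i})\le p_ix+(1-p_i)c$ says that $D_i\ge T$ \emph{everywhere}. The reverse answer says that $D_i\le T$ \emph{somewhere}. Relaxing an answer by $\eta$ relaxes these inequalities by at most $2\eta$.

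Define
$$
 B(z)=\kappa\sum_{s\in\{0,\ldots,n\}\setminus\Sigma}(z-z_s)_+,\qquad
 R(z)=\frac2\alpha(z-z_m)_+,\qquad
 B_i(z)=\gamma^{-\lambda_i}B(\gamma^{\lambda_i}z)+B(z).
$$
All slopes of $B$ are at most $\alpha/2$. If $e_i(s)$ occurs in a test, then the slope of $B_i$ jumps by at least $\kappa$ at $z_s$. The \emph{central tangent} at a kink is the supporting line whose slope is the average of the two one-sided slopes. The questionnaire consists of the following requirements.
\begin{itemize}
\item[(Q1)] $D_0\ge B_0+R$ everywhere. For each central tangent $T$ of $B_0+R$, $D_0\le T$ somewhere.
\item[(Q2)] $D_i(z)\ge B_i(z)-2K\delta z$ everywhere, for $i\ge1$.
\item[(Q3)] For each test (T1), let $T$ be the central tangent of $B_i$ at $z_s$. Then $D_i(z)\ge T(z)+\delta(a-\beta)z$ everywhere, and $D_i(z)\le T(z)+\delta(b+\beta)z$ somewhere.
\item[(Q4)] For each test (T2), let $T$ be the line that agrees with $B_1$ on $[z_s,z_{s+1}]$. Let $A$ be the line with $A(z_s)=(a+\beta)z_s$ and $A(z_{s+1})=(b+\beta)z_{s+1}$. Then $D_1\le T+\delta A$ somewhere.
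\end{itemize}
A convex piecewise linear lower bound takes one answer for each piece. We omit the first pieces in (Q1) and (Q2), which hold automatically because $D_i\ge0$. For small $c_1$, all other lines have slopes in $(0,4/\alpha]$. The data are rational with polynomially many bits, and the stakes and odds are in the required ranges.

Each line in (Q3) and (Q4) has the form $T+\delta A$, where $A$ is a line of slope $O(n)$. Let $I=[z_s,z_{s'}]$, with $s'=s$ for (T1) and $s'=s+1$ for (T2), and let $I^+=(z_{s-1},z_{s'+1})$. Write $\Delta(z)$ for the distance from $z$ to $I$. Then $B_i-T\ge\kappa\Delta/2$. For $z\ge0$ outside $I^+$, we have $\Delta(z)\ge\max\{z,z_s\}/(n+1)$, and hence $2Kz+|A(z)|=O(n\Delta(z))$. For small $c_1$, it follows that
\begin{equation}\label{eq:margin}
 B_i(z)-2K\delta z\ \ge\ T(z)+\delta A(z)+\frac{\kappa z_0}{8n},\qquad z\notin I^+.
\end{equation}

\emph{Step 2: losses that fit exactly.} We specify $G$ and $h$ on $[0,1]$, extend them by $\infty$, and apply Proposition \ref{prop:basic}(ii).

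For $\ell_0$, take $G=B$ and $h=B+R$. Then $D_i=B_i+R$ wherever $D_i$ is finite, and $R(z_s)=0$ whenever $e_i(s)$ is tested. By Lemma \ref{lem:sequence}(a), all of (Q1)--(Q4) hold. Thus $\ell_0\in\Gamma_0(Q)$.

Now suppose that the formula is satisfiable, and take $u$ from Lemma \ref{lem:sequence}(b). Let $P$ interpolate linearly the values $P(z_s)=\delta z_su(s)$ for $s\in\{0,\ldots,n\}\setminus\Sigma$, and let $P=0$ outside $[z_0,z_n]$. Then $|P(z)|\le K\delta z$. The slopes of $P$ are at most $2K\delta(n+1)\le\kappa/2$ in absolute value. Therefore
$$
 G=B+P+R,\qquad h=B-P
$$
are convex and increasing, and (Q1) and (Q2) hold.

Since the runs in $\Sigma$ have bounded length, $P(z_s)=\delta z_s(u(s)+O(1/n))$ also for $s\in\Sigma$. Hence, if $s+\lambda_i\le m$,
$$
 D_i(z_s)=B_i(z_s)+\delta z_s\big(e_i(s)+O(1/n)\big).
$$
For large $n$, the slack $\beta$ absorbs the error, which gives all the ``somewhere'' requirements in (Q3) and (Q4). The lower bound in (Q3) holds at $z_s$ for the same reason. It holds outside $I^+$ by (Q2) and \eqref{eq:margin}. It holds on the rest of $I^+$ because $D_i$ is affine between consecutive points $z_s$.

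We have obtained a loss $\ell\in\Gamma_0(Q)$. It satisfies $h\le\alpha$ on $[0,1]$ and $g=0$ on $[0,z_0/r_0]=[0,1/\alpha]$. Thus $\ell^*\le\alpha$ on $[0,1/\alpha]$, so $\ell(y)\ge y_+/\alpha-\alpha$. This proves (i).

\emph{Step 3: losses that fit approximately.} Let $\ell\in\Gamma_\eta(Q)$. We first show that
\begin{equation}\label{eq:pin}
 |G+h-B_0-R|\le18\eta\quad\text{on }[z_1,z_{n-1}].
\end{equation}
By (Q1), $D_0\ge B_0+R-2\eta$. Let $z_s$ be a kink of $B_0+R$, with slope jump $\kappa_s\ge2\kappa$. The function $B_0+R$ exceeds its central tangent at $z_s$ by at least $\kappa_s|z-z_s|/2$. So (Q1) provides a point $z_s'$ with
$$
 \kappa_s|z_s'-z_s|\le8\eta,\qquad D_0(z_s')\le(B_0+R)(z_s')+2\eta.
$$
For small $c_2$, we have $|z_s'-z_s|<z_0/(2n)$. The points $z_s'$ are therefore increasing in $s$, and $[z_0',z_n']\supseteq[z_1,z_{n-1}]$. Between consecutive points $z_s'$ and $z_{s'}'$, the chord of $B_0+R$ exceeds $B_0+R$ by at most $\kappa_s|z_s'-z_s|+\kappa_{s'}|z_{s'}'-z_{s'}|\le16\eta$. Convexity of $D_0$ now gives \eqref{eq:pin}.

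The amounts by which $G$ and $h$ lie below their chords are nonnegative, and their sum is the corresponding amount for $G+h$. By \eqref{eq:pin}, each of $G$ and $h$ is thus within $36\eta$ of its chord on every subinterval of $[z_1,z_{n-1}]$ on which $B$ is affine. Define
$$
 u(s)=\frac{G(z_s)-B(z_s)}{\delta z_s},\qquad1\le s\le n-1.
$$
Since $(1+\gamma)z_s=\gamma z_{s-1}+z_{s+1}$, the left side of \eqref{eq:straight} is $O(\eta/\delta)$ for $s\in\Sigma$. Moreover, \eqref{eq:pin} gives, for each tested difference,
\begin{equation}\label{eq:read}
 D_i(z_s)=B_i(z_s)+\delta z_se_i(s)+O(\eta).
\end{equation}

Consider a ``somewhere'' requirement in (Q3) or (Q4). For small $c_2$, (Q2) and \eqref{eq:margin} force the point at which it holds to lie in $I^+$. On the closure of $I^+$, the function $D_i$ is within $O(\eta)$ of its linear interpolant at the points $z_s$. Here we use that all tests involve only sites in $\{2,\ldots,n-2\}$. Hence $D_i\le T+\delta A+O(\eta)$ at one of these points, and by \eqref{eq:margin} this point lies in $I$. Combine this with \eqref{eq:read} and with the lower bounds in (Q3), evaluated at $z_s$. We find that $u$ passes every test up to an error $\beta+O(\eta/\delta)$. Choose $c_2$ so small that all the terms $O(\eta/\delta)$ are at most $\beta$.

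Suppose now that the formula is unsatisfiable. By Lemma \ref{lem:sequence}(c), $u$ must pass \eqref{eq:final} by its second alternative. Put $s=m-\lambda_1$. Then \eqref{eq:read} and (Q2) give
$$
 D_1(z_{s+1})\le B_1(z_{s+1})+O(\delta),\qquad D_1(z_s)\ge B_1(z_s)-O(\delta).
$$
So the chord of $D_1$ on $[z_s,z_{s+1}]$ has slope at most $\alpha+O(1/n)$. Since $h$ is increasing, the same bound holds for the chord of $G$ on $[z_m,z_{m+1}]$. By \eqref{eq:pin}, the chord of $G+h$ on that interval has slope at least $2/\alpha-O(1/n)$. The chord of $h$ there has slope at least $1/\alpha$ for large $n$.

By convexity, $h(z)\ge(z-\alpha^2)_+/\alpha$ for all $z\ge0$. For $0\le y\le1/\alpha$, we obtain
$$
 \ell(-y)+y=\sup_{z\ge0}\{yz-h(z)\}\le\alpha^2y\le\alpha.
$$
Taking $t=1/\alpha$ in the definition of $\rho_\ell(Y)$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Theorem \ref{thm:gap} with $\alpha\le1/(1+\theta)$. If the formula is unsatisfiable, the deductible $1/\alpha$ gives
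\begin{equation}\label{eq:no}
 V(\Gamma_\eta)\le\underline V+\alpha+\theta\,\overline\pi(1/\alpha).
\end{equation}
If it is satisfiable, some $\ell\in\Gamma_0$ satisfies $\ell(y)\ge(1+\theta)y_+-\alpha$. By Proposition \ref{prop:basic}(i), for every $d$,
$$
 J(\Gamma_0,d)+\alpha\ge\sup_{F\in\mathcal P}\min_{0\le t\le d}\{t+(1+\theta)\pi_F(t)\}
 =\min_{0\le t\le d}\{t+(1+\theta)\overline\pi(t)\}\ge\overline V.
$$
The equality is the minimax theorem of \cite{F53}. It applies because the objective is convex and continuous in $t$ on a compact interval, and affine in $F$ on a convex set.

Choose $\alpha$ so small that $2\alpha+\theta\overline\pi(1/\alpha)<\overline V-\underline V-\varepsilon$, and put $M=9/\alpha^3$. Comparing the number $v$ in an $(\eta,\varepsilon)$-solution with a fixed rational threshold then decides the formula. Since $|Q|$ and $1/\eta$ are polynomial in $N$ and $\eta^{-(k-1)/(2k)}=\Theta(N)$, both statements follow.
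\end{proof}

\subsection*{EC.2.2 Proof of Section \ref{sec:examples}}

\begin{proof}[Proof of Corollary \ref{cor:factor}]
Put $x=\mu+\sigma^2/\mu$, $p=\mu/x$ and $b=(1+\theta-C)/(2\theta)\in(0,1/2]$. The law of $Y_{x,p}$ belongs to $S(\mu,\sigma)$. Assume that $\sigma/\mu$ is so large that $bx>((1+\theta)^2+1)\mu$. Apply Theorem \ref{thm:gap} with $\alpha\le\min\{p,\mu\}$ so small that $C$ times the right side of \eqref{eq:no} is at most $(C+b\theta)\mu$. Let $d$ satisfy $J(\Gamma_0,d)\le CV(\Gamma_\eta)$.

If the formula is unsatisfiable, then $\mu+\theta p(x-d)_+\le J(\Gamma_0,d)\le(C+b\theta)\mu$. This gives $d\ge bx$. If it is satisfiable, then
$$
 d\wedge x-\alpha=\CVaR_{1-\alpha}(Y_{x,p}\wedge d)-\alpha\le J(\Gamma_0,d)\le(1+\theta)^2\mu.
$$
This gives $d\le((1+\theta)^2+1)\mu<bx$. Hence $d$ decides the formula.
\end{proof}

\subsection*{EC.3 Proof of Section \ref{sec:upper}}

Fix a rational $\zeta\in(0,1/2)$. Choose integers $M'\ge M$ and $\Lambda$ with $\overline\pi(M')\le\zeta$ and $\Lambda>1+2M'/\zeta^2$. For $\ell\in\mathcal L$, let
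$$
 \ell^\Lambda(y)=\max_{0\le z\le\Lambda}\{zy-\ell^*(z)\}.
$$
This member of $\mathcal L$ agrees with $\ell$ until the slope of $\ell$ exceeds $\Lambda$, and continues with slope $\Lambda$ afterwards. Write $\Gamma^\Lambda=\{\ell^\Lambda:\ell\in\Gamma\}$. The first lemma shows that larger slopes can be handled by lowering the deductible.

\begin{lemma}\label{lem:cap}
For every $d\in[0,M']$, there exists $\tilde d\in[0,d]$ such that, for all nonempty $\Gamma\subseteq\mathcal L$,
$$
 J(\Gamma,\tilde d)\le\frac{J(\Gamma^\Lambda,d)}{1-\zeta}+(1+\theta)\zeta.
$$
\end{lemma}

\begin{proof}
Let $\tilde d$ be the smallest point of $[0,d]$ with $\sup_{F\in\mathcal P}\{\pi_F(\tilde d)-\pi_F(d)\}\le\zeta$. If $\tilde d=0$, nothing is retained and the premium rises by at most $(1+\theta)\zeta$, so the claim holds. Otherwise, by continuity, some $F_1\in\mathcal P$ satisfies $\pi_{F_1}(\tilde d)-\pi_{F_1}(d)\ge\zeta/2$.

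Fix $\ell\in\Gamma$ and $F\in\mathcal P$, and put $F'=(1-\zeta)F+\zeta F_1\in\mathcal P$. Let $t\in[0,d]$ attain $\rho^{F'}_{\ell^\Lambda}(X\wedge d)$. We claim that $\ell^\Lambda=\ell$ on $(-\infty,\tilde d-t]$. If not, then $\ell^\Lambda(y)\ge y+(\Lambda-1)(y-\tilde d+t)_+$ for all $y$. This gives $\rho^{F'}_{\ell^\Lambda}(X\wedge d)\ge(\Lambda-1)\zeta^2/2>d$, contrary to Proposition \ref{prop:basic}(i). Therefore
$$
 \rho^{F'}_{\ell^\Lambda}(X\wedge d)\ge\rho^{F'}_\ell(X\wedge\tilde d)\ge(1-\zeta)\rho^F_\ell(X\wedge\tilde d),
$$
where the last step uses that $\rho^F_\ell(X\wedge\tilde d)$ is nonnegative and concave in $F$. We also have $\pi_{F'}(d)\ge(1-\zeta)(\pi_F(\tilde d)-\zeta)$. Combining the two bounds and taking suprema proves the lemma.
\end{proof}

Fix a finite rational grid $\mathcal Y\subseteq[-M',M']$ that contains $\pm M'$ and has mesh at most $\zeta/\Lambda$. A \emph{profile} is a map $\nu:\mathcal Y\to\zeta\mathbb Z$ with $|\nu|\le\Lambda M'+1$. The number of profiles is a constant.

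\begin{lemma}\label{lem:feasible}
Within the time bounds of Theorem \ref{thm:upper}, or of Corollary \ref{cor:all} when $k$ is unrestricted, one can accept or reject a profile $\nu$ so that the following statements hold.
\begin{itemize}
\item[(a)] If some $\ell\in\Gamma_0(Q)$ satisfies $\ell^\Lambda\ge\nu$ on $\mathcal Y$, then $\nu$ is accepted.
\item[(b)] If $\nu$ is accepted, then some $\ell\in\Gamma_\eta(Q)$ satisfies $\ell^\Lambda\ge\nu-\zeta$ on $\mathcal Y$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: dual conditions.} Let $r_0,\ldots,r_{k-1}$ be the odds in $Q$. Put $b_i=r_0/r_i$ and $G(z)=r_0g(z/r_0)$. By \eqref{eq:dual}, each answer is an upper or lower bound on
\begin{equation}\label{eq:c1}
 \max_{0\le z\le1}\{xz-G(b_iz)/b_i-h(z)\}.
\end{equation}
The inequality $\ell^\Lambda(y)\ge\nu(y)$ is a lower bound on
\begin{equation}\label{eq:c2}
 \max_{0\le z\le r_0(\Lambda-1)}\{yz-G(z)\}\quad\text{if }y\ge0,\qquad
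 \max_{0\le z\le1}\{|y|z-h(z)\}\quad\text{if }y<0.
\end{equation}
Only arguments in $[0,M\Lambda]$ occur, and $b_i\le r_0(\Lambda-1)$.

In case (a), these conditions have a solution in which $G$ and $h$ are $M'$-Lipschitz on $\R_+$. To see this, replace $\ell^*$ by $\phi(z)=\max_{|y|\le M'}\{zy-\ell(y)\}$, which satisfies $0\le\phi\le\ell^*$. No maximum in \eqref{eq:c1} or \eqref{eq:c2} decreases. Those in \eqref{eq:c1} do not increase either, because
$$
 \E[ZY_{x,p}]-\E[\phi(Z)]\le t+\E[\ell(Y_{x,p}-t)]
$$
whenever $\E[Z]=1$ and $0\le t\le x\le M'$.

Conversely, let $G$ and $h$ be continuous, convex, increasing and zero at $0$, and suppose that they meet the conditions up to $O(\tau)$. Restrict them to $[0,r_0(\Lambda-1)]$ and $[0,1]$. If $\tau$ is a sufficiently small constant multiple of $\eta$, Proposition \ref{prop:basic}(ii) gives a loss as in (b). We fix such a $\tau=\Theta(\eta)$, with $1/\tau\ge4$ a perfect square.

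\emph{Step 2: cells.} Let $\omega=\tau$ if $k=1$, and $\omega=\sqrt\tau$ otherwise. Cover $[\tau,M\Lambda]$ by the cells
$$
 I_j=[\tau(1+\omega)^j,\tau(1+\omega)^{j+1}],\qquad0\le j<n,\qquad n=\Theta(\omega^{-1}\log(1/\tau)).
$$
Divide each cell into $1/\tau$ equal parts. A \emph{state} of a cell consists of $w$ of the division points, including both ends, together with values of $G$ and $h$ at these points. The values are multiples of $\tau^8$ in a fixed bounded range. We call $w$ the \emph{weight} of the state. There are $\tau^{-O(w)}$ states of weight $w$. States are interpolated linearly, and $G=h=0$ on $[0,\tau]$.

We claim that a Lipschitz solution from Step 1 can be approximated within $O(\tau)$ by convex increasing functions of this form, with weights
\begin{equation}\label{eq:weights}
 w_j=O\big(1+\sqrt{\omega\Delta_j/\tau}\,\big),\qquad\text{where }\ \sum_j\Delta_j=O(1).
\end{equation}
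First replace $G$ by $(G-G(\tau))_++\tau(z-\tau)_+^2$, and do the same for $h$. Let $\Delta_j$ be the increase in the slope of $G+h$ inside $I_j$. For an integer $w\ge1$, we can cut $I_j$ into at most $2w$ pieces, each of length at most $|I_j|/w$ and with interior slope increase at most $\Delta_j/w$. The interpolation error for each function is then at most $|I_j|\Delta_j/w^2$. Since $|I_j|=O(\omega)$, this is at most $\tau$ for some $w$ as in \eqref{eq:weights}.

Next replace each cut point by the two division points around it. Every new piece lies in an old piece or has length $O(\tau)$, so the error is still $O(\tau)$. Division points are at least $\tau^3$ apart. The quadratic term therefore makes the first slope at least $\tau^4$, and makes successive slopes increase by at least $2\tau^4$. Rounding the values down to multiples of $\tau^8$ changes each slope by at most $\tau^5$, and so preserves convexity and monotonicity. This proves the claim.

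We relax the bounds on \eqref{eq:c1} and \eqref{eq:c2} by $O(\tau)$ to accommodate this approximation. It remains to search for states that meet the relaxed bounds. The search need only succeed when a solution with \eqref{eq:weights} exists.

\emph{Step 3: locality.} Continuity, convexity and monotonicity are conditions on single cells and on consecutive cells. Once they hold, the functions maximized in \eqref{eq:c1} and \eqref{eq:c2} are concave. A bound on such a maximum is then equivalent to the following condition for every $z$ in its range: if $z$ is a local maximizer, then the value at $z$ satisfies the bound. This condition involves only the cells that contain $z$ or $b_iz$, of which there are at most four. We group the conditions according to the cells involved. Each group can be checked in polynomial time, since the functions are rational and piecewise linear.

If $k=1$, then $b_0=1$ and each condition involves at most two consecutive cells. By \eqref{eq:weights}, states of bounded weight suffice, and there are polynomially many of them. Dynamic programming along the cells proves the lemma in this case.

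Otherwise, \eqref{eq:weights} gives
\begin{equation}\label{eq:l2}
 \sum_jw_j^2=O(n).
\end{equation}
In particular, the total weight is $O(n)$. Exhaustive search takes time $\tau^{-O(n)}\poly(|Q|)$, with constants that do not depend on $k$. This is the bound in Corollary \ref{cor:all}.

\emph{Step 4: separators.} Now fix $k\ge2$. Join two cells if some condition involves both. Along an edge, the index changes by $\pm\lambda_i+O(1)$ for some $i$, where $\lambda_i=\lfloor\log b_i/\log(1+\omega)\rfloor$. Since $\lambda_0=0$, a ball of radius $\varrho\ge1$ in this graph has $O(\varrho^k)$ vertices.

Fix weights $w_j\ge1$ that satisfy \eqref{eq:l2}. We claim that every set $U$ of cells has a subset $U'$ of total weight at most
$$
 W=O(n^{1-1/k}\log n)
$$
such that each connected component of $U\setminus U'$ has at most $|U|/2$ cells. By the Cauchy--Schwarz inequality, $U$ has weight $O(\sqrt{n|U|})$. If $|U|$ is below a suitable constant, take $U'=U$. Otherwise, choose an integer $\varrho=\Theta(|U|^{1/k})$ such that balls of radius $\varrho$ have at most $|U|/2$ vertices.

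We use the region-growing argument of \cite{Aw85} and \cite{LR99}. Pick a vertex of $U$, and let $W_a$ be the weight of the ball of radius $a$ around it in the graph induced on $U$. Since $1\le W_0\le W_\varrho=O(n)$, some $a<\varrho$ satisfies
$$
 1-W_a/W_{a+1}\le\log(W_{a+1}/W_a)=O(\varrho^{-1}\log n).
$$
Put the vertices at distance $a+1$ into $U'$, delete the ball of radius $a+1$, and repeat in the remaining graph. Each component of $U\setminus U'$ lies in a ball of radius less than $\varrho$. The deleted balls are disjoint, so the weight of $U'$ is
$$
 O\big(\sqrt{n|U|}\,|U|^{-1/k}\log n\big)=O(n^{1-1/k}\log n),
$$
where we used $k\ge2$. This proves the claim.

The algorithm is recursive, and starts with $U$ equal to the set of all cells. Given $U$ and the states already chosen, it tries every $U'\subseteq U$ that leaves components of size at most $|U|/2$, together with every choice of states on $U'$ of total weight at most $W$. For each choice, it checks the conditions whose cells all have states and then recurses on each component. The cells of any condition form a clique, so the components can be treated independently.

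If the algorithm succeeds, it has found a solution. By the claim, it succeeds whenever a solution with \eqref{eq:l2} exists. Each call tries $\tau^{-O(W)}$ choices, each choice makes at most $n$ recursive calls, and the depth is $O(\log n)$. The running time is thus $\exp(O(W\log^2(1/\eta)))\poly(|Q|)$. Since $n=O(\eta^{-1/2}\log(1/\eta))$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Lemma \ref{lem:feasible} to every profile, and let $\mathcal A$ be the set of accepted profiles. Let $\Gamma_{\mathcal A}$ consist of the $\Lambda$-Lipschitz losses $\ell\in\mathcal L$ such that $\ell\le\nu+\zeta$ on $\mathcal Y$ for some $\nu\in\mathcal A$.

For $\ell\in\Gamma_0$, rounding $\ell^\Lambda$ down on $\mathcal Y$ gives an accepted profile. Hence $\Gamma_0^\Lambda\subseteq\Gamma_{\mathcal A}$. By Lemma \ref{lem:feasible}(b) and the choice of the mesh, each member of $\Gamma_{\mathcal A}$ is at most $\ell+4\zeta$ on $[-M',M']$ for some $\ell\in\Gamma_\eta$. Proposition \ref{prop:basic}(i) now gives
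$$
 J(\Gamma_0^\Lambda,d)\le J(\Gamma_{\mathcal A},d)\le J(\Gamma_\eta,d)+4\zeta,\qquad0\le d\le M'.
$$
For $d>M'$, we have $J(\Gamma_\eta,M')\le J(\Gamma_\eta,d)+(1+\theta)\zeta$.

Each function $J(\Gamma,\cdot)$ is $(1+\theta)$-Lipschitz. Let $d_{\mathcal A}$ minimize $J(\Gamma_{\mathcal A},\cdot)$ on $[0,M']$, with value $v_{\mathcal A}$, and let $\tilde d_{\mathcal A}$ be the corresponding point in Lemma \ref{lem:cap}. Then
$$
 J(\Gamma_0,\tilde d_{\mathcal A})\le\frac{v_{\mathcal A}}{1-\zeta}+(1+\theta)\zeta
 \le\frac{V(\Gamma_\eta)+(5+\theta)\zeta}{1-\zeta}+(1+\theta)\zeta.
$$
Since $V(\Gamma_\eta)\le\overline V$, we can fix $\zeta$ in advance so that the right side is at most $V(\Gamma_\eta)+\varepsilon/2$. A close rational approximation of $\tilde d_{\mathcal A}$, together with a rational number slightly above the middle expression, is then an $(\eta,\varepsilon)$-solution. This pair depends on the input only through $\mathcal A$. There are finitely many possible sets $\mathcal A$, so the algorithm reads the pair from a fixed table.
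\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
For the upper bound, repeat the preceding proof with the exhaustive search from Step 3 of Lemma \ref{lem:feasible}. For the lower bound, let $a<1/2$ and choose $k$ with $(k-1)/(2k)>a$. Then apply Theorem \ref{thm:lower}, in which $M$ does not depend on $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1994)]{ACG94} Alon, N., Chung, F.R.K. and Graham, R.L. (1994). Routing permutations on graphs via matchings. \emph{SIAM Journal on Discrete Mathematics}, 7, 513--530.

\bibitem[Armbruster and Delage(2015)]{AD15} Armbruster, B. and Delage, E. (2015). Decision making under uncertainty when preference information is incomplete. \emph{Management Science}, 61, 111--128.

\bibitem[Arrow(1963)]{A63} Arrow, K.J. (1963). Uncertainty and the welfare economics of medical care. \emph{American Economic Review}, 53, 941--973.

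\bibitem[Awerbuch(1985)]{Aw85} Awerbuch, B. (1985). Complexity of network synchronization. \emph{Journal of the ACM}, 32, 804--823.

\bibitem[Ben-Tal and Teboulle(1986)]{BT86} Ben-Tal, A. and Teboulle, M. (1986). Expected utility, penalty functions, and duality in stochastic nonlinear programming. \emph{Management Science}, 32, 1445--1466.

\bibitem[Ben-Tal and Teboulle(2007)]{BT07} Ben-Tal, A. and Teboulle, M. (2007). An old-new concept of convex risk measures: The optimized certainty equivalent. \emph{Mathematical Finance}, 17, 449--476.

\bibitem[Blier-Wong et~al.(2026)]{BLV26} Blier-Wong, C., Lauzier, J.-G. and Van Oosten, Z. (2026). An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119.

\bibitem[Borch(1960)]{B60} Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. \emph{Transactions of the 16th International Congress of Actuaries}, 597--610.

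\bibitem[Bronshtein(1976)]{Br76} Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 393--398.

\bibitem[de~Berg et~al.(2020)]{BBKMZ20} de Berg, M., Bodlaender, H.L., Kisfaludi-Bak, S., Marx, D. and van der Zanden, T.C. (2020). A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM Journal on Computing}, 49, 1291--1331.

\bibitem[Delage et~al.(2022)]{DGX22} Delage, E., Guo, S. and Xu, H. (2022). Shortfall risk models when information on loss function is incomplete. \emph{Operations Research}, 70, 3511--3518.

\bibitem[Delage and Li(2018)]{DL18} Delage, E. and Li, J.Y. (2018). Minimizing risk exposure when the choice of a risk measure is ambiguous. \emph{Management Science}, 64, 327--344.

\bibitem[Echenique(2014)]{E14} Echenique, F. (2014). Testing for separability is hard. Preprint.

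\bibitem[Fan(1953)]{F53} Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01} Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 512--530.

\bibitem[Leighton and Rao(1999)]{LR99} Leighton, T. and Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46, 787--832.

\bibitem[Liu and Mao(2022)]{LM22} Liu, H. and Mao, T. (2022). Distributionally robust reinsurance with Value-at-Risk and Conditional Value-at-Risk. \emph{Insurance: Mathematics and Economics}, 107, 393--417.

\bibitem[Marx and Sidiropoulos(2014)]{MS14} Marx, D. and Sidiropoulos, A. (2014). The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. \emph{Proceedings of the 30th Symposium on Computational Geometry}, 67--76.

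\bibitem[Wu and Xu(2022)]{WX22} Wu, Q. and Xu, H. (2022). Preference robust modified optimized certainty equivalent. arXiv:2203.10762.

\bibitem[Xie et~al.(2023)]{XLMZ23} Xie, X., Liu, H., Mao, T. and Zhu, X.B. (2023). Distributionally robust reinsurance with expectile. \emph{ASTIN Bulletin}, 53, 129--148.

\bibitem[Xie et~al.(2026)]{XHM26} Xie, X., Hu, T. and Mao, T. (2026). Distributionally robust reinsurance under robust optimized certainty equivalent risk measure. arXiv:2606.11855.

\end{thebibliography}

\end{document}
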